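# A corrected closure theorem for Gaussian RBF networks with at most $k$ hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kůrková's 1995 description of the uniform closure of the Gaussian RBF networks with at most $k$ hidden units is false as printed, already for one unit. We correct it and give a short, elementary proof. On the unit cube of any dimension, every function in the closure is a sum of polynomial multiples of Gaussians and of exponentials of linear functions. A polynomial produced by $s$ units corresponds to parameter derivatives of order at most $s-1$. For one input this describes the closure exactly. For two or more inputs we determine which continuous ridge functions can be approximated with a bounded number of units.

## 1 Introduction

Gaussian radial-basis-function (RBF) networks approximate every continuous function on a cube when the number of hidden units is allowed to grow [10]. Some functions need no such growth. For instance, two units with merging parameters and large opposite weights approach a derivative of a Gaussian. Knowing all such functions tells us when Gaussian units can imitate units of another type at a bounded cost.

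Kůrková [8, Theorem 3.1] stated, with a sketch of proof, that a uniform limit of networks with $k$ units is a network plus a constant plus a combination of unmixed derivatives of Gaussians with respect to their parameters. **That statement is false, so we cannot prove it as printed.** One unit can converge to $e^{x_1}$, and mixed derivatives are needed as well. We prove a corrected statement for every dimension and every $k$, with no restriction on weights, centers or widths.

The proof has two steps. An explicit differential equation shows that merging units produce a polynomial factor. A comparison of the sizes of the groups of merging units then deals with all diverging parameters at once. This replaces the eight classes of units in [8] and the appeal there to properties of total differentials. A separate argument gives the sharp order of the derivatives.

Completion by parameter derivatives is classical for exponential sums and $\gamma$-polynomials [1, 2], and Girosi and Poggio [5] proposed it for RBF networks. The closest recent result that we know is by Fernández and Zuazua [4], who treat Gaussians of one fixed width in $H^1(\mathbb R^d)$. Darrow [3] allows free widths on an interval, but studies rates as the number of units grows. Several of our tools are borrowed. Grouping and renormalizing units appears in [8]. Describing a sum by a differential equation and its initial values comes from the theory of exponential sums [2, 7]. For one input we use a bound of Kalai, Moitra and Valiant [6] on the number of zeros, which we reprove by Laguerre's use of Rolle's theorem [11, Part V]. We also use moment matching by Gauss quadrature, familiar from work on mixtures [12].

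Section 2 fixes notation. Section 3 contains the counterexamples, the corrected theorem and its converses, and Section 4 applies them to perceptrons. The proofs of the theorem and the converses are given in full in the Appendix.

## 2 Gaussian units and their parameter derivatives

Let $I=[0,1]$ and $\gamma(t)=e^{-t^2}$. As in [8], $\mathcal F_d(\gamma,k)$ is the set of functions
$$\sum_{j=1}^k w_j\,\gamma\!\left(\frac{\|x-c_j\|}{b_j}\right),\qquad w_j\in\mathbb R,\quad b_j>0,\quad c_j\in\mathbb R^d,$$
and $cl$ denotes closure in the supremum norm on $I^d$. Put
$$q_{a,v}(x)=-a\,x\cdot x+v\cdot x,\qquad \mathcal E=\{q_{a,v}:\ a\ge0,\ v\in\mathbb R^d\}.$$
The dot product is extended bilinearly to $\mathbb C^d$. We have
$$\gamma(\|x-c\|/b)=e^{-\|c\|^2/b^2}\,e^{q_{a,v}(x)},\qquad (a,v)=(b^{-2},\,2b^{-2}c).\tag{1}$$
Thus the weighted units are the multiples of the functions $e^{q_{a,v}}$ with $a>0$. For $r\ge0$ define the space of real polynomials
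$$V_r=\operatorname{span}\{x^\alpha\|x\|^{2l}:\ |\alpha|+l\le r\}.$$
For $d=1$ it consists of all polynomials of degree at most $2r$.

The space $V_r\,e^{q_{a,v}}$ is spanned by the partial derivatives of $e^{q_{a,v}}$ with respect to $(a,v)$ of order at most $r$, mixed ones included. For $a>0$ the change of parameters in (1) is a diffeomorphism. Hence the same space is spanned by the derivatives of $\gamma(\|x-c\|/b)$ with respect to $(b,c)$ of order at most $r$.

The next fact is standard; see [9] for the case of Gaussian networks.

**Lemma 2.1** *Let $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$ be real polynomials such that no two of the $Q_i$ differ by a constant. If $\sum_i P_ie^{Q_i}$ vanishes on a nonempty open subset of $\mathbb R^d$, then every $P_i$ is zero.*

*Proof.* By analyticity the sum vanishes on $\mathbb R^d$. Drop the terms with $P_i=0$ and suppose that some remain. Choose $x$ such that all $P_i(x)\neq0$ and the numbers $Q_i(x)-Q_i(0)$ are distinct. The differences $Q_i(tx)-Q_j(tx)$, $i\ne j$, are nonconstant polynomials in $t$. So as $t\to+\infty$ one term $P_i(tx)e^{Q_i(tx)}$ dominates all the others, a contradiction. ∎

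## 3 Closures of sets of Gaussian networks with at most $k$ units

Theorem 3.1 of [8] asserts that each $f\in cl(\mathcal F_d(\gamma,k))$ equals $h+\phi$ with $h\in\mathcal F_d(\gamma,k)$ and $\phi\in\Phi_d(\gamma,k)$. A member of $\Phi_d(\gamma,k)$ is a constant plus a finite linear combination of derivatives $\partial_b^{\,s}\gamma(\|x-c\|/b)$ and $\partial_{c_l}^{\,s}\gamma(\|x-c\|/b)$, with a restriction on their orders. The following examples do not depend on that restriction.

**Proposition 3.1** *The following functions belong to $cl(\mathcal F_d(\gamma,k))$ but have no such representation $h+\phi$:*

*(a) $e^{x_1}$, for all $d\ge1$ and $k\ge1$;*

*(b) $x_1x_2e^{-\|x\|^2}$, for all $d\ge2$ and $k\ge4$.*

*Proof.* (a) Let $e_1$ be the first coordinate vector. Uniformly on $I^d$,
$$e^{n/4}\,\gamma\!\left(\frac{\|x-\frac n2e_1\|}{\sqrt n}\right)=e^{x_1-\|x\|^2/n}\longrightarrow e^{x_1}.$$
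Every $h+\phi$ is analytic and bounded on $\mathbb R^d$. If it agreed with $e^{x_1}$ on $I^d$, it would do so on $\mathbb R^d$, where $e^{x_1}$ is unbounded.

(b) The function is the uniform limit of the four-unit networks $n^2(e^{x_1/n}-1)(e^{x_2/n}-1)e^{-\|x\|^2}$. In any $h+\phi$, the polynomial multiplying $e^{-\|x\|^2}$ is a sum of a polynomial in $\|x\|^2$ and of polynomials in one coordinate each. It therefore lacks the monomial $x_1x_2$, and Lemma 2.1 excludes equality. ∎

The sketch in [8] misses (a) because it replaces a unit with escaping parameters by its constant limit while the weight of that unit still diverges.

To repair the statement we admit exponents with $a=0$, admit mixed derivatives, and count the order once for each exponent.

**Theorem 3.2** *For all positive integers $d$ and $k$, every $f\in cl(\mathcal F_d(\gamma,k))$ can be written on $I^d$ as*
$$f=\sum_{i=1}^m P_i\,e^{q_i},\qquad P_i\in V_{k_i-1},\qquad k_1+\dots+k_m\le k,\tag{2}$$
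*where $m\ge0$, the $k_i$ are positive integers, and the $q_i\in\mathcal E$ are distinct.*

This again has the shape $f=h+\phi$. The terms with $P_i$ constant and $e^{q_i}$ Gaussian form a network $h\in\mathcal F_d(\gamma,k)$. Each remaining term is a combination of parameter derivatives of $e^{q_i}$ of order less than $k_i$.

The theorem rests on a lemma about units that merge.

**Lemma 3.3** *Let $g_n=\sum_{j=1}^s w_{jn}\exp(q_{a_{jn},v_{jn}})$ have real parameters, with $a_{jn}\to0$ and $v_{jn}\to0$ for every $j$. The $a_{jn}$ may have either sign. Suppose that no $g_n$ is identically zero.*

*(a) Along a subsequence there are $M_n>0$ such that $g_n/M_n$ converges locally uniformly on $\mathbb C^d$ to a nonzero real polynomial $P$.*

*(b) This polynomial belongs to $V_{s-1}$.*

Part (a) alone gives the form of the sum in (2). Part (b) is needed only for the bound on the orders.

The order $k-1$ cannot be lowered in any dimension. Indeed, $\|x\|^{2k-2}e^{-\|x\|^2}$ is the limit of the $k$-unit networks $n^{k-1}(1-e^{-\|x\|^2/n})^{k-1}e^{-\|x\|^2}$, and its representation is unique by Lemma 2.1. Moreover, every type of term in (2) occurs.

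**Proposition 3.4** *Let $q\in\mathcal E$ and $P\in V_r$.*

*(a) For every $d$, the function $Pe^q$ belongs to $cl(\mathcal F_d(\gamma,K))$ with $K=\binom{r+d+1}{d+1}$.*

*(b) For $d=1$, it belongs to $cl(\mathcal F_1(\gamma,r+1))$.*

Consequently $\bigcup_k cl(\mathcal F_d(\gamma,k))$ is exactly the set of finite sums $\sum_i P_ie^{q_i}$ with real polynomials $P_i$ and $q_i\in\mathcal E$. For $d=1$, the set $cl(\mathcal F_1(\gamma,k))$ consists exactly of the functions (2). For $d\ge2$ we do not claim a converse with the same $k$.

## 4 Rates of approximation by perceptrons and by Gaussian units

Suppose that, on a set $\mathcal S$ of functions, any accuracy attained by $k$ perceptrons is also attained by $r(k)$ Gaussian units. In the terminology of [8], the two rates of approximation are then *related*. As observed there, a member of $\mathcal S$ computed by one perceptron must in that case lie in $cl(\mathcal F_d(\gamma,r(1)))$. The further assertion of [8], that no activation function allows this, fails by Proposition 3.1(a). We can list the exceptions.

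**Corollary 4.1** *Let $d\ge2$, $u\in\mathbb R^d\setminus\{0\}$ and $\theta\in\mathbb R$, and let $\psi$ be continuous. The function $\psi(u\cdot x+\theta)$ lies in $cl(\mathcal F_d(\gamma,k))$ for some $k$ if and only if, on the interval $\{u\cdot x+\theta:x\in I^d\}$, the function $\psi$ is a finite sum $\sum_i p_i(t)e^{\lambda_it}$ with real polynomials $p_i$ and real $\lambda_i$.*

*Proof.* Sufficiency follows from Proposition 3.4(a). For necessity, let $F$ be the sum in (2), with all $P_i\ne0$ and $q_i=q_{a_i,v_i}$. For every nonzero $\xi\perp u$ we have $\partial_\xi F=0$ inside the cube, and hence on $\mathbb R^d$. Lemma 2.1 gives $\partial_\xi P_i+P_i\,\partial_\xi q_i=0$. Comparing degrees yields $\partial_\xi q_i=0$, so $a_i=0$. Finally $F(x)=F\big((u\cdot x)u/\|u\|^2\big)$, which has the required form. ∎

For the logistic function and for $\tanh$ the conclusion of [8] survives, for all $d\ge1$ and $u\neq0$. Along any line the functions (2) extend to entire functions, whereas these two activation functions have complex poles. So the rates are not related on any set $\mathcal S$ containing such a perceptron.

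## 5 Appendix

We write $D$ for differentiation in one variable. Convergence of polynomials of bounded degree is understood in a fixed norm on their coefficients.

### Proof of Lemma 3.3(a)

Fix $z\in\mathbb C^d$ and put $\rho_j(t)=q_{a_{jn},v_{jn}}(tz)$. For a polynomial $p(t)$,
$$(D-\rho_i')(p\,e^{\rho_j})=\big(p'+(\rho_j'-\rho_i')p\big)e^{\rho_j}.$$
This operation raises the degree of $p$ by at most one, and for $i=j$ it just differentiates $p$. Hence $t\mapsto g_n(tz)$ is annihilated by
$$L_n=(D-\rho_s')^{2^{s-1}}\cdots(D-\rho_2')^2(D-\rho_1').$$
Indeed, after the first $j-1$ blocks of factors have acted, the coefficient of $e^{\rho_j}$ has degree at most $2^{j-1}-1$, and the $j$-th block removes it.

The operator $L_n$ is monic of order $N=2^s-1$. Its other coefficients are polynomials in $t$, $z$ and the parameters $a_{jn},v_{jn}$, and they vanish when all the parameters do. So they tend to zero uniformly for $t\in[0,1]$ and bounded $z$.

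Let $T_n$ be the Taylor polynomial of $g_n$ at $0$ of order $N-1$. The first $N$ initial values of $g_n(tz)$ at $t=0$ are those of $T_n(tz)$. Thus $T_n\neq0$, since otherwise uniqueness for $L_ny=0$ would give $g_n\equiv0$. Put $M_n=\|T_n\|$ and pass to a subsequence with $T_n/M_n\to P\ne0$.

The function $P(tz)$ solves the limiting equation $D^Ny=0$ with the limiting initial values. Solutions of linear differential equations depend continuously on their coefficients and initial values. Taking $t=1$, we obtain $g_n(z)/M_n\to P(z)$ uniformly for bounded $z$. ∎

### Proof of Theorem 3.2

Call a sequence of polynomials $Q_n$ of degree at most two *settled* if either it converges, or $\|Q_n\|\to\infty$ and $Q_n/\|Q_n\|$ converges to some $Q^*$. In the second case $Q^*\neq0$, and $Q_n(x)\to\pm\infty$ according to the sign of $Q^*(x)$ wherever $Q^*(x)\ne0$. Every sequence has a settled subsequence. We pass to subsequences without changing notation.

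*Grouping.* Let $f_n=\sum_{j=1}^kw_{jn}e^{q_{jn}}\to f$ with $q_{jn}\in\mathcal E$. Make all differences $q_{in}-q_{jn}$ settled, and put two units in one group when their difference tends to zero. We may assume that the sum of each group is identically zero either for all $n$ or for none. Discard the groups of the first kind.

From the $i$-th remaining group, of size $k_i$, factor out one of its exponentials and apply Lemma 3.3. Absorbing $\log M_n$ into the exponent gives
$$f_n=\sum_i G_{in}\,e^{Q_{in}},\qquad G_{in}\to P_i\in V_{k_i-1}\setminus\{0\},\tag{3}$$
where $Q_{in}$ is a constant plus a member of $\mathcal E$. By the choice of groups, if $i\neq j$ and $Q_{in}-Q_{jn}$ converges, then its limit is not constant.

*Comparing sizes.* Make all $Q_{in}$ and all $Q_{in}-Q_{jn}$ settled. Remove from the interior of $I^d$ the zero sets of the finitely many resulting polynomials $Q^*$. What remains is open and dense in $I^d$. Let $U$ be any open ball in it. Each of our sequences converges, or tends to $+\infty$ throughout $U$, or tends to $-\infty$ throughout $U$.

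Suppose that some $Q_{in}$ tends to $+\infty$ on $U$. Among these indices choose a maximal $i$, so that no $Q_{jn}-Q_{in}$ tends to $+\infty$ on $U$. Dividing (3) by $e^{Q_{in}}$ and passing to the limit gives
$$0=\sum_{j}P_j\exp\big(\lim_n(Q_{jn}-Q_{in})\big)\quad\text{on }U.$$
Here $j$ runs over the indices for which $Q_{jn}-Q_{in}$ converges, including $i$ itself. No two of these exponents differ by a constant, so this contradicts Lemma 2.1.

Hence every divergent $Q_{in}$ tends to $-\infty$ on $U$, and (3) yields
$$f=\sum_{i:\ Q_{in}\text{ converges}}P_i\exp\big(\lim_nQ_{in}\big)\quad\text{on }U.$$
The right side does not depend on $U$, so by continuity the identity holds on $I^d$. Since $\mathcal E$ is closed, moving the constant terms of the exponents into the $P_i$ gives (2). ∎

### Proof of Lemma 3.3(b)

Absorb $M_n$ into the weights, so that $g_n\to P$. These functions are entire, so all their derivatives converge too. For $s=1$ the polynomial $P$ is constant, and we assume $s\ge2$.

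*The case $d\ge2$.* Let $\xi\in\mathbb C^d$ satisfy $\xi\cdot\xi=0$. On a line $x+t\xi$ each exponent is affine in $t$, with a slope $\lambda_{jn}\to0$. So $\prod_j(D-\lambda_{jn})$ annihilates $g_n(x+t\xi)$, and in the limit $\partial_\xi^{\,s}P=0$. The same equation holds for each nonzero homogeneous component $H$ of $P$.

Write $H=(x\cdot x)^lR$, where $R$ is homogeneous of degree $m$ and not divisible by $x\cdot x$. The remainder of $R$ on division by $x\cdot x$ in the variable $x_1$ is $x_1A(y)+B(y)$, where $y=(x_2,\dots,x_d)$ and the real polynomials $A,B$ are not both zero. Choose a real $y\ne0$ at which they do not both vanish, and put $\xi=(\sqrt{-1}\,\|y\|,\,y)$. Then $\xi\cdot\xi=0$ and $R(\xi)\neq0$. For $x$ with $x\cdot\xi\ne0$,
$$H(x+t\xi)=(x\cdot x+2t\,x\cdot\xi)^l\,\big(R(\xi)t^m+\cdots\big)$$
has degree $l+m$ in $t$. Thus $l+m\le s-1$, and $H\in V_{s-1}$.

*The case $d=1$.* We must show that $\deg P\le2s-2$. First we recover the bound of [6]: *a real combination of $s$ functions $e^{q_{a,v}}$ with distinct real values of $a$ is identically zero or has at most $2s-2$ real zeros.*

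This is clear for one term, and we use induction. Dividing by the exponential with the largest $a$ gives
$$g(x)=w_1+\sum_{j=2}^sw_je^{\beta_jx^2+v_jx}=w_1+\int_{\mathbb R}e^{xy}\mu(y)\,dy,\tag{4}$$
where the $\beta_j>0$ are distinct and
$$\mu(y)=\sum_{j=2}^sw_j(4\pi\beta_j)^{-1/2}e^{-(y-v_j)^2/(4\beta_j)}.$$
By induction $\mu$ changes sign at no more than $2s-4$ points $y_i$. Put $p(y)=\pm y^2\prod_i(y-y_i)$, with the sign chosen so that $p\mu\ge0$. Then $\deg p\le2s-2$ and
$$p(D)g(x)=\int_{\mathbb R}e^{xy}p(y)\mu(y)\,dy.\tag{5}$$
If $\mu\equiv0$, then $g$ is constant. Otherwise (5) is positive. By Rolle's theorem each factor $D-\lambda=e^{\lambda x}De^{-\lambda x}$ of $p(D)$ lowers the number of real zeros by at most one. So $g$ has at most $2s-2$ real zeros, which completes the induction.

Now perturb the $a_{jn}$ so that they are distinct, changing each of them by less than $1/n$ and changing $g_n$ by less than $1/n$ on $|z|\le n$. Then divide by the exponential with the largest $a$, which tends to $1$. Afterwards $g_n$ has the form (4) and still converges to $P$.

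Scale the corresponding polynomials $p_n$ to norm one and pass to a limit $p\neq0$. By (5) and the Cauchy–Schwarz inequality, $G=p_n(D)g_n$ satisfies $(G')^2\le GG''$ on $\mathbb R$. Hence so does the polynomial $G=p(D)P$. But if $G$ has leading term $cx^m$ with $m\ge1$, then $(G')^2-GG''$ has leading term $mc^2x^{2m-2}$. Therefore $p(D)P$ is constant, which forces $\deg P\le\deg p\le2s-2$. ∎

### Proof of Proposition 3.4

For $q\in\mathcal E$, the function $e^q=\lim_n e^{q-\|x\|^2/n}$ lies in $cl(\mathcal F_d(\gamma,1))$. This settles $r=0$.

(a) Write $P$ as a polynomial of degree at most $r$ in $x_1,\dots,x_d,\|x\|^2$. Replace $x_i$ by $n(e^{x_i/n}-1)$ and $\|x\|^2$ by $n(1-e^{-\|x\|^2/n})$, and multiply by $e^q$. The result tends uniformly on $I^d$ to $Pe^q$. It is a combination of at most $K$ exponentials with exponents in $\mathcal E$.

(b) Let $r\ge1$, and write
$$S_{w,u}(t)=\sum_{j=1}^rw_je^{u_jt}-e^{t^2/2}=\sum_{m\ge0}\sigma_m(w,u)\,t^m.$$
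Let $(w^0,u^0)$ be the $r$-point Gauss quadrature rule for the standard normal distribution. It has positive weights and distinct nodes, and it is exact in degree $2r-1$ but not in degree $2r$. So at $(w^0,u^0)$ we have $\sigma_0=\dots=\sigma_{2r-1}=0$ and $\kappa:=\sigma_{2r}\neq0$.

The Jacobian matrix of $(\sigma_0,\dots,\sigma_{2r-1})$ at this point is invertible, because a polynomial of degree less than $2r$ with $r$ double zeros is zero. Let $P=\kappa x^{2r}+\sum_{m<2r}\pi_mx^m$. For small $\varepsilon>0$, the inverse function theorem provides $(w,u)$, tending to $(w^0,u^0)$ as $\varepsilon\to0$, with $\sigma_m(w,u)=\varepsilon^{2r-m}\pi_m$ for all $m<2r$. Then
$$\varepsilon^{-2r}S_{w,u}(\varepsilon x)\,e^{q(x)-\varepsilon^2x^2}\longrightarrow P(x)e^{q(x)}$$
uniformly on $I$, and the left side is a Gaussian network with $r+1$ units. Scalar multiples of such polynomials $P$ are dense in $V_r$, which proves (b). ∎
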